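# A SHORT CONVERGENCE PROOF FOR THE LINEARIZED SPLIT BREGMAN ITERATION WITH A CORRECTED IMAGE UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized split Bregman iteration of Chen and Xu treats total variation regularized tomography without solving linear systems. Their main theorem asserts that the images and the objective values converge to the optimal ones, provided that the minimizer is unique and a step-size matrix is positive semi-definite. They write the image update in two forms, which they regard as equivalent. We show that the forms differ, and that the theorem is false for the shortened form to which its printed statement refers. For the full form, we prove both conclusions under the original hypotheses and from any starting point. The proof expands three squares and applies one subgradient inequality, and a singular step-size matrix needs no separate treatment. Under the same step-size condition and with zero initial data, the shortened form is shown to minimize the objective plus an explicit quadratic term.

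**Key words.** Linearized split Bregman iteration, total variation, convergence analysis, primal-dual method, tomographic image reconstruction.

**AMS subject classifications.** 65K05, 90C25, 92C55

## 1. Introduction

In sparse-view X-ray computed tomography, an image $f\in\mathbb R^N$ has to be recovered from a small set of noisy projections $g\approx Pf$. A standard way to compensate for the missing data is the total variation (TV) model

$$\min_f F(f),\qquad F(f)=\|\nabla f\|_1+\frac{\lambda}{2}\|Pf-g\|^2, \tag{1.1}$$

where $\lambda>0$ and $\nabla$ is a discrete gradient. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and the TV term may be isotropic or anisotropic.

The split Bregman method [10] for (1.1) requires a large linear solve at every step. To avoid it, Chen and Xu [6] proposed the linearized split Bregman (LSB) iteration, with step size $\alpha$ and penalty parameters $\beta_1,\beta_2$. Their main result [6, Theorem 4.1] assumes that (1.1) has a unique solution $f^*$ and that

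$$\alpha,\beta_1,\beta_2>0,\qquad Q:=I-\alpha\beta_1\nabla^T\nabla-\alpha\beta_2P^TP\ \text{ is positive semi-definite}. \tag{1.2}$$

It concludes that

$$\lim_{k\to\infty}F(f^k)=F(f^*),\qquad \lim_{k\to\infty}\|f^k-f^*\|=0. \tag{1.3}$$

This statement needs a correction. Linearization gives the image update [6, (3.40)]. Two multiplier terms are then deleted from it by means of the identity [6, (3.33)], and the theorem is printed for the shortened scheme. That identity does not survive the linearization, and **the theorem as printed is false**. We therefore prove it for the update [6, (3.40)], with its hypotheses and conclusions unchanged. Whenever the identity does hold along a run, the two schemes coincide, so every run to which the argument of [6] applies is covered. All our comments on [6] refer to the report version cited below.

With the full update, LSB is an instance of the split inexact Uzawa method of Zhang, Burger and Osher [16], also called the linearized alternating direction method of multipliers (ADMM). It is equivalent to a primal-dual method [5, 8], and its convergence under (1.2) follows from known results [2, 7, 9, 14]. Our contribution is a simpler proof, which uses only continuity of convex functions and the elementary rules for subgradients. The same result also identifies the problem that the printed scheme solves.

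Section 2 reviews the earlier proofs. Section 3 states the algorithm and puts it into a compact form. The convergence proof and its consequences are in Section 4. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Classical convergence arguments

Let $E:\mathbb R^m\to\mathbb R$ be convex. We write $q\in\partial E(z)$ if

$$E(w)\ge E(z)+\langle q,w-z\rangle\qquad\text{for all } w\in\mathbb R^m. \tag{2.1}$$

We use three textbook facts [15, Corollary 10.1.1, Theorems 23.8 and 23.9]. Such a function is continuous. The subdifferential of a sum of two such functions is the sum of their subdifferentials. Finally, $\partial(E\circ K)(f)=K^T\partial E(Kf)$ for every $m\times N$ matrix $K$. In particular, $f^*$ minimizes $E\circ K$ if and only if there is a vector $p^*$ with

$$p^*\in\partial E(Kf^*),\qquad K^Tp^*=0. \tag{2.2}$$

The rest of this section serves only for comparison.

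### 2.1. Energy estimates

Following Cai, Osher and Shen [4], Chen and Xu combine five error equations into an energy identity involving $Q^{1/2}$. They deduce that two Bregman distances tend to zero, pass from these to the objective values, and reach the images by a further convexity argument. This takes the thirty-four formulas [6, (4.4)–(4.37)]. An energy analysis of ADMM with general semi-definite proximal terms is given in [9, Appendix B].

### 2.2. Proximal point arguments

He and Yuan [11] recognized the primal-dual method as a proximal point iteration in a metric that couples the primal and dual variables. This is the shortest earlier route known to us when $Q$ is positive definite. Condition (1.2), however, allows a singular $Q$, and the metric is then only a seminorm, which does not by itself bound the iterates.

Condat [7] handles this case by a modified proximal point analysis. O'Connor and Vandenberghe [14] reduce it to the convergence theorem for Douglas–Rachford splitting in a larger space. Bredies *et al.* [2] factor the degenerate metric and recover the iterates through a Lipschitz bound on a resolvent. The four-line proof of Lu and Yang [13] allows a seminorm, but it concerns the primal-dual gap of averaged iterates rather than (1.3). Longer arguments permit step sizes beyond (1.2) [1, 12].

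## 3. Linearized split Bregman iteration algorithm

The following scheme consists of [6, (3.35)–(3.38) and (3.40)]. The quadratic problem [6, (3.40)] has been solved explicitly, and $\alpha=1/(\omega_1+\omega_2)$ in the notation used there.

**Algorithm 3.1.** *LSB iteration.* Choose any $f^0,s^0,t^0$. For $k=0,1,\dots$, compute

$$
\begin{cases}
b^{k+1}=\arg\min_b\ \frac{\lambda}{2}\|b\|^2+\frac{\beta_2}{2}\|b-Pf^k+g+t^k\|^2,\\[2pt]
d^{k+1}=\arg\min_d\ \|d\|_1+\frac{\beta_1}{2}\|d-\nabla f^k+s^k\|^2,\\[2pt]
f^{k+1}=f^k-\alpha\beta_1\nabla^T(\nabla f^k-d^{k+1}-s^k)-\alpha\beta_2P^T(Pf^k-g-b^{k+1}-t^k),\\[2pt]
s^{k+1}=s^k+d^{k+1}-\nabla f^{k+1},\\[2pt]
t^{k+1}=t^k+b^{k+1}-Pf^{k+1}+g.
\end{cases} \tag{3.1}
$$

By the *shortened scheme* we mean (3.1) with $s^k$ and $t^k$ deleted from the third line. This is [6, (4.1)], and with zero initial data it is [6, Algorithm 3.1]. The deletion leaves a step unchanged exactly when

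$$\beta_1\nabla^Ts^k+\beta_2P^Tt^k=0, \tag{3.2}$$

which is the identity [6, (3.33)]. The true value of its left-hand side is computed in Subsection 4.2.

### 3.1. Equivalent form

We stack the two blocks and absorb the parameters. With $c_i=\sqrt{\alpha\beta_i}$, put

$$Kf=(c_1\nabla f,\ c_2Pf),\qquad z=(c_1d,\ c_2(b+g)),\qquad p=-(c_1s,\ c_2t),$$

and let $E(z)=\alpha\big(\|d\|_1+\frac\lambda2\|b\|^2\big)$. Then $E$ is finite and convex, and $E\circ K=\alpha F$. Moreover $K^TK=I-Q$, so (1.2) gives $\|K\|\le1$.

The first two lines of (3.1) say that $z^{k+1}$ minimizes $E(z)+\frac12\|z-Kf^k-p^k\|^2$. Writing out the optimality condition turns (3.1) into

$$
\begin{cases}
q^k:=p^k+Kf^k-z^{k+1}\in\partial E(z^{k+1}),\\
f^{k+1}=f^k-K^Tq^k,\\
p^{k+1}=p^k+Kf^{k+1}-z^{k+1}.
\end{cases} \tag{3.3}
$$

## 4. Convergence analysis

We first prove the main theorem. The later results are deduced from it and play no part in its proof.

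### 4.1. Convergence of the linearized split Bregman iteration

**THEOREM 4.1.** *Let $E:\mathbb R^m\to\mathbb R$ be convex, let $\|K\|\le1$, and suppose that $E\circ K$ has a minimizer $f^*$. Then every sequence $\{f^k\}$ generated by (3.3) is bounded, and all its cluster points minimize $E\circ K$.*

*In particular, if (1.2) holds and $f^*$ is the unique solution of (1.1), then Algorithm 3.1 satisfies both limits in (1.3) from any starting point.*

*Proof.* Take $p^*$ as in (2.2). Subtract $f^*$ from $f^k$, $Kf^*$ from $z^k$, and $p^*$ from both $p^k$ and $q^k$, and replace $E$ by

$$z\mapsto E(Kf^*+z)-E(Kf^*)-\langle p^*,z\rangle .$$

Since $K^Tp^*=0$, this preserves (3.3) and only translates the minimizers of $E\circ K$. By (2.1), we may therefore assume that $E\ge E(0)=0$.

Let $r^k=Kf^k-z^{k+1}$. By (3.3),

$$f^{k+1}=f^k-K^Tq^k,\qquad p^{k+1}=q^k-KK^Tq^k,\qquad p^k=q^k-r^k .$$

Square these three equations, using $\|KK^Tq^k\|\le\|K^Tq^k\|$ in the second:

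$$\|f^{k+1}\|^2=\|f^k\|^2-2\langle q^k,Kf^k\rangle+\|K^Tq^k\|^2, \tag{4.1}$$

$$\|p^{k+1}\|^2\le\|q^k\|^2-\|K^Tq^k\|^2, \tag{4.2}$$

$$\|p^k\|^2=\|q^k\|^2-2\langle q^k,r^k\rangle+\|r^k\|^2. \tag{4.3}$$

Add (4.1) and (4.2), and subtract (4.3). The inner products combine into $-2\langle q^k,z^{k+1}\rangle$, which is at most $-2E(z^{k+1})$ by (2.1) with $w=0$. Hence

$$\|f^{k+1}\|^2+\|p^{k+1}\|^2+\|r^k\|^2+2E(z^{k+1})\ \le\ \|f^k\|^2+\|p^k\|^2. \tag{4.4}$$

All terms are nonnegative, so $\|f^k\|^2+\|p^k\|^2$ is nonincreasing and converges. Thus $\{f^k\}$ is bounded, $r^k\to0$ and $E(z^{k+1})\to0$. If $f^k\to\bar f$ along a subsequence, then $z^{k+1}=Kf^k-r^k\to K\bar f$ along it. By continuity $E(K\bar f)=0$, so $\bar f$ is a minimizer.

For the last assertion, apply this to $E\circ K=\alpha F$ from Subsection 3.1. The bounded sequence $\{f^k\}$ has $f^*$ as its only cluster point. Hence $f^k\to f^*$, and $F(f^k)\to F(f^*)$ by continuity. $\square$

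**REMARK 4.2.** The decreasing quantity in (4.4) is not new. Up to a constant factor, it is what the five terms on the right of [6, (4.20)] add up to, and it is part of the Lyapunov function in [1]. The expression $(I-KK^T)q^k$ also occurs in the form of the iteration used in [12]. The simplification lies in obtaining the decrease directly from (4.1)–(4.3), and in reading the conclusion off (4.4).

The proximal point proofs work instead with $\|f^k\|^2-2\langle q^k,Kf^k\rangle+\|q^k\|^2$, a form that degenerates at $\|K\|=1$. Inequality (4.4) is in the Euclidean norm for all $\|K\|\le1$, so boundedness is immediate. It also contains the value $E(z^{k+1})$, so we need neither prove $f^{k+1}-f^k\to0$ nor pass to the limit in a dual variable or a monotone inclusion. No conjugate function or matrix square root appears. We do use finite dimension and a finite-valued $E$, as in [6]. Several of the works in Section 2 treat more general settings.

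**REMARK 4.3.** Replacing $\frac\lambda2\|b\|^2$ by $\lambda\|b\|_1$ changes only $E$. Theorem 4.1 therefore also gives the TV-$\ell_1$ result [6, Theorem 4.4] for the full image update, again under (1.2) and uniqueness of the minimizer.

A few more lines remove the uniqueness assumption.

**COROLLARY 4.4.** *Under the hypotheses of the first part of Theorem 4.1, the whole sequence $\{f^k\}$ converges to a minimizer of $E\circ K$.*

*Proof.* Keep the normalization above. Since $\{p^k\}$ is bounded and $q^k-p^k=r^k\to0$, inequality (4.2) gives

$$\|K^Tq^k\|^2\le\|p^k\|^2-\|p^{k+1}\|^2+o(1).$$

The arithmetic means of $\|K^Tq^k\|^2$ therefore tend to zero. Choose a subsequence along which $K^Tq^k\to0$ and $(f^k,p^k)\to(\bar f,\bar p)$. Along it, $q^k\to\bar p$ and $z^{k+1}\to K\bar f$. Passing to the limit in (2.1) shows that $(\bar f,\bar p)$ satisfies (2.2).

We may thus derive (4.4) with this pair in place of $(f^*,p^*)$. The distance from $(f^k,p^k)$ to $(\bar f,\bar p)$ is then nonincreasing. It tends to zero along a subsequence, and hence tends to zero. $\square$

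### 4.2. Convergence of the shortened scheme

The scheme printed in [6] converges, but it minimizes a different function. A similar quadratic term is familiar from the linearized Bregman iteration [3]. In the proof we complete $K$ to an isometry by a matrix square root, a device adapted from [14].

**THEOREM 4.5.** *Assume (1.2), and start the shortened scheme from $f^0=0$, $s^0=0$, $t^0=0$. Then $\{f^k\}$ converges to a minimizer of*

$$F_Q(f)=F(f)+\frac1{2\alpha}\langle Qf,f\rangle .$$

*If (1.1) has a unique solution $f^*$, then each of the limits in (1.3) holds if and only if $f^*$ also minimizes $F_Q$.*

*Proof.* The shortened scheme is (3.3) with its second line replaced by

$$f^{k+1}=f^k-K^T(Kf^k-z^{k+1})=f^k-K^Tq^k+K^Tp^k. \tag{4.5}$$

By (4.5) and the third line of (3.3),

$$K^T(p^{k+1}-p^k)=K^TK(f^{k+1}-f^k)+K^T(Kf^k-z^{k+1})=-Q(f^{k+1}-f^k).$$

The initial data vanish, so $K^Tp^k=-Qf^k$. In the original variables, the correct form of (3.2) is thus

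$$\beta_1\nabla^Ts^k+\beta_2P^Tt^k=\alpha^{-1}Qf^k,$$

and (4.5) becomes $f^{k+1}=f^k-K^Tq^k-Qf^k$.

Let $A=Q^{1/2}$ and define

$$\tilde Kf=(Kf,Af),\qquad \tilde E(z,v)=E(z)+\tfrac12\|v\|^2,$$

$$\tilde z^{k+1}=(z^{k+1},Af^k),\qquad \tilde p^k=(p^k,Af^k),\qquad \tilde q^k=(q^k,Af^k).$$

Together with $f^k$, these satisfy (3.3). Indeed, the new component of the first line says that $Af^k$ is the gradient of $\frac12\|v\|^2$ at $v=Af^k$. The second line is the update just obtained. The new component of the third line reads $Af^{k+1}=Af^k+Af^{k+1}-Af^k$.

Now $\tilde K^T\tilde K=I$ and $\tilde E\circ\tilde K=\alpha F_Q$. This function has a minimizer, because $\tilde E$ is continuous and coercive and $\tilde K$ is an isometry. By Corollary 4.4, $f^k$ converges to a minimizer $\bar f$ of $F_Q$.

Suppose that $f^*$ is the unique solution of (1.1). Each limit in (1.3) is then equivalent to $\bar f=f^*$, which implies that $f^*$ minimizes $F_Q$. Conversely, let $f^*$ minimize $F_Q$. Then $A\bar f=Af^*$, since otherwise strict convexity of $\|\cdot\|^2$ would make $F_Q$ smaller at the midpoint of $\bar f$ and $f^*$. It follows that $F(\bar f)=F(f^*)$, and so $\bar f=f^*$. $\square$

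### 4.3. Convergence of the gradient-descent-based split Bregman iteration

Chen and Xu give a separate proof for the following scheme, which is [6, (4.55)] with the sign of $s^k$ reversed:

$$
\begin{cases}
d^{k+1}=\arg\min_d\ \|d\|_1+\frac{\mu}{2}\|d-\nabla f^k+s^k\|^2,\\
f^{k+1}=f^k-\alpha\mu\nabla^T(\nabla f^k-d^{k+1}-s^k)-\alpha\lambda P^T(Pf^k-g),\\
s^{k+1}=s^k+d^{k+1}-\nabla f^{k+1}.
\end{cases} \tag{4.6}
$$

Their result [6, Theorem 4.6] is correct as printed, and it is a special case of Theorem 4.1.

**COROLLARY 4.6.** *Let $\alpha,\lambda,\mu>0$, let $I-\alpha\mu\nabla^T\nabla-\alpha\lambda P^TP$ be positive semi-definite, and let $f^*$ be the unique solution of (1.1). Then the iterates of (4.6) converge to $f^*$, and each of the two terms of $F(f^k)$ converges to its value at $f^*$.*

*Proof.* In (3.1), take $\beta_1=\mu$, $\beta_2=\lambda$ and $t^0=g-Pf^0$. If $t^k=g-Pf^k$, the first line gives $b^{k+1}=\frac12(Pf^k-g-t^k)=Pf^k-g$, and the last line gives $t^{k+1}=g-Pf^{k+1}$. By induction these relations hold for all $k$, and the other three lines become (4.6). Theorem 4.1 and continuity complete the proof. $\square$

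## 5. A counterexample to the printed statement

The following example can be checked by hand, independently of Section 4. Let $\mathbf 1$ be the image whose pixels all equal one. Use Neumann or periodic boundary conditions, so that $\nabla\mathbf 1=0$. Take

$$P=I,\qquad g=\mathbf 1,\qquad \lambda=\beta_2=1,\qquad \alpha=\tfrac12,$$

and any $\beta_1>0$ with $\beta_1\|\nabla\|^2<1$. Then $Q=\frac12(I-\beta_1\nabla^T\nabla)$ is positive definite, and (1.1) has the unique solution $f^*=\mathbf 1$, with $F(f^*)=0$. All hypotheses of [6, Theorem 4.1] are met.

Run the shortened scheme from zero initial data, as prescribed in [6]. Suppose that $f^k$ is a multiple of $\mathbf 1$, $s^k=0$ and $t^k=f^k$, which is true for $k=0$. Then

$$b^{k+1}=\tfrac12(f^k-\mathbf 1-t^k)=-\tfrac12\mathbf 1,\qquad d^{k+1}=0,\qquad f^{k+1}=\tfrac12f^k+\tfrac14\mathbf 1,$$

$$s^{k+1}=0,\qquad t^{k+1}=f^k+\tfrac12\mathbf 1-f^{k+1}=f^{k+1}.$$

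By induction, $f^k=\frac12(1-2^{-k})\mathbf 1$. Consequently

$$f^k\to\tfrac12\mathbf 1\ne f^*,\qquad F(f^k)\to N/8\ne F(f^*),$$

so both limits in (1.3) fail. The identity (3.2), which enters the original proof at [6, (4.16)], already fails at $k=1$. On the same data, Algorithm 3.1 converges to $\mathbf 1$ by Theorem 4.1.

## 6. Conclusions

With the multipliers kept in the image update, the convergence theorem of Chen and Xu holds under its original hypotheses, namely uniqueness of the minimizer and the semi-definite condition (1.2). It follows from the single inequality (4.4), and the condition does not involve the regularization parameter $\lambda$. When the multipliers are deleted and the iteration starts from zero, it minimizes $F_Q$ under the same condition and can miss the solution of (1.1). Restoring them requires no additional multiplication by $P$ or $P^T$.

## REFERENCES

[1] S. Banert, M. Upadhyaya, and P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. *arXiv preprint* arXiv:2309.03998, 2023.

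[2] K. Bredies, E. Chenchene, D. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.*, 32(3):2376–2401, 2022.

[3] J. Cai, S. Osher, and Z. Shen. Convergence of the linearized Bregman iteration for $\ell_1$-norm minimization. *Math. Comp.*, 78:2127–2136, 2009.

[4] J. Cai, S. Osher, and Z. Shen. Split Bregman methods and frame based image restoration. *Multiscale Model. Simul.*, 8(2):337–369, 2009.

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40(1):120–145, 2011.

[6] C. Chen and G. Xu. The linearized split Bregman iterative algorithm and its convergence analysis for robust tomographic image reconstruction. *UCLA CAM Report* 13-66, 2013.

[7] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*, 158:460–479, 2013.

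[8] E. Esser, X. Zhang, and T. Chan. A general framework for a class of first order primal-dual algorithms for convex optimization in imaging science. *SIAM J. Imaging Sci.*, 3(4):1015–1046, 2010.

[9] M. Fazel, T. K. Pong, D. Sun, and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM J. Matrix Anal. Appl.*, 34(3):946–977, 2013.

[10] T. Goldstein and S. Osher. The split Bregman method for L1-regularized problems. *SIAM J. Imaging Sci.*, 2(2):323–343, 2009.

[11] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5(1):119–149, 2012.

[12] Y. Li and M. Yan. On the improved conditions for some primal-dual algorithms. *arXiv preprint* arXiv:2201.00139, 2022.

[13] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. *arXiv preprint* arXiv:2305.02165, 2023.

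[14] D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.*, 179:85–108, 2020.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] X. Zhang, M. Burger, and S. Osher. A unified primal-dual algorithm framework based on Bregman iteration. *J. Sci. Comput.*, 46(1):20–46, 2011.
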